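# Multiple change point detection under drift: spike and slab posteriors and the exact recovery boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to count and locate the jumps of a Gaussian mean that may also drift between its jumps. We first show that the spike and slab posterior of Cappello, Madrid Padilla and Palacios (2021), computed from unbinned data, recovers any number of change points at the minimax localization rate, and tolerates a drift of the largest possible order. We then find the exact boundary between possible and impossible recovery. It is a joint function of the jump size, the spacing, the number of change points and an $\ell_p$ bound on the drift, for every $1<p<\infty$. The boundary has five phases, and it can lie well above what spacing and drift require separately. A screened version of the posterior mode attains it.

**Keywords:** Optimality, phase transition, shrinking and diffusing priors, approximate sparsity

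## 1 Introduction

A basic task in time series analysis is to tell abrupt changes from gradual ones. Suppose that we observe

$$Y_t=f_t+\epsilon_t,\qquad 1\le t\le T, \tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma$. Write $\nabla f_t=f_t-f_{t-1}$. The mean jumps on an unknown set $\mathcal C^*=\{\eta_1<\dots<\eta_K\}\subset\{2,\dots,T\}$, and the remaining increments $d_t=\nabla f_t\,1\{t\notin\mathcal C^*\}$ form the *drift*. The aim is to estimate $K$ and the $\eta_k$. We set $\eta_0=1$ and $\eta_{K+1}=T+1$, and let $\kappa$ and $\Delta$ be lower bounds on the jump sizes and on the gaps $\eta_{k+1}-\eta_k$.

Without drift, the optimal orders are known from frequentist work. Recovery is possible once $\kappa^2\Delta/\sigma^2$ exceeds a multiple of $\log(T/\Delta)$, and the minimax error for the worst located change point is of order $\sigma^2\log(eK)/\kappa^2$ (Frick et al., 2014; Wang et al., 2020; Cho and Kirch, 2022; Verzelen et al., 2023). Exact constants are available for related tasks. These include detecting a segment (Arias-Castro et al., 2005), covering change points by intervals (Jang and Walther, 2024; Davis and Walther, 2026), and selecting very large jumps under Hamming loss (Ke et al., 2014). With drift, Spokoiny (1998) and Wu and Zhou (2019) obtain rates for piecewise smooth means. Romano et al. (2022) treat a random walk drift and a fixed number of fixed jumps.

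On the Bayesian side, Cappello et al. (2021) place the shrinking and diffusing prior of Narisetty and He (2014) on the increments. Their Theorem 1 assumes no drift, $K=O(1)$, and $\kappa^2\Delta\ge c\sigma^2\log T$. It states that the posterior mode finds $K$ and has error $O(\sigma^2\log T/\kappa^2)$, once the data are averaged over bins whose length depends on $\kappa$. Other consistency results for Bayesian methods appear in Guha and Datta (2021), Berlind et al. (2025) and Konrad et al. (2026).

We improve that theorem in two steps.

*(i)* We prove a finite sample result for the same prior family without binning. It allows any $K$ and a nonzero drift. It replaces $\log T$ by the optimal $\log(eK)$ in the localization error, and it covers the whole posterior and all of its local modes.

*(ii)* We determine the signal-to-noise condition exactly, with matching upper and lower bounds, when spacing and drift are both at their critical orders. We know of no published boundary for this setting. It cannot be found by treating the two difficulties one at a time, because a drift can hide two nearby jumps more effectively than it hides one.

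Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Method

Give $f_1$ a flat prior. Independently for $t=2,\dots,T$, let

$$\nabla f_t\mid Z_t=0\sim\mathcal N(0,\sigma^2\tau_0^2),\qquad \nabla f_t\mid Z_t=1\sim\mathcal N(0,\sigma^2\tau_1^2),\qquad P(Z_t=1)=q. \tag{2}$$

Apart from the prior on $f_1$, this is the *basad.cp* model of Cappello et al. (2021). We identify $Z$ with the set $\{t:Z_t=1\}$. Integrating out $f$ gives the posterior

$$\pi(Z)\propto\Big(\frac q{1-q}\Big)^{|Z|}(\det\Sigma_Z)^{-1/2}\exp\Big\{-\frac{\nabla Y^\top\Sigma_Z^{-1}\nabla Y}{2\sigma^2}\Big\}. \tag{3}$$

Here $\Sigma_Z$ is tridiagonal and indexed by $\{2,\dots,T\}$. Its off-diagonal entries are $-1$ and its diagonal entries are $2+\tau_{Z_t}^2$. We call $Z$ a *local mode* if $\pi(Z)\ge\pi(Z')$ for every $Z'$ that differs from $Z$ in at most three indicators.

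To reach exact constants we screen the configurations before maximizing $\pi$. Fix $p\in(1,\infty)$ and write $\mathcal C(f)=\{t:|\nabla f_t|\ge\kappa\}$. Let $\Theta=\Theta(\kappa,\Delta,\bar K,R)$ be the set of $f\in\mathbb R^T$ such that:

- $|\mathcal C(f)|\le\bar K$;
- the points of $\mathcal C(f)\cup\{1,T+1\}$ are at least $\Delta$ apart, where $\Delta$ is an integer;
- $\sum_{t\notin\mathcal C(f)}|\nabla f_t|^p\le R^p$.

For $f\in\Theta$ the change points are $\mathcal C^*=\mathcal C(f)$. Put $N=T/\Delta$ and $L=\log N$.

Split $\{1,\dots,T\}$ into bins of length $B=\lceil\Delta/\sqrt L\rceil$, the last possibly shorter. Fix $\delta\in(0,1/4)$ and $M\ge3$. A *window* $W$ consists of one bin and the $\lceil M\Delta/B\rceil$ bins on each side of it, as far as these exist. For $u\in\mathbb R^T$ define the seminorm

$$[u]_W^2=\sum_{\text{bins }I\subset W}\frac1{|I|}\Big(\sum_{t\in I}u_t\Big)^2.$$

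A candidate $f\in\Theta$ gives each window a type and a multiplicity $m_W(f)$.

- $W$ is *drifting*, with $m_W(f)=1$, if it contains $1$ or $T$, or if the drift of $f$ on $W$ has $\ell_p$ norm above $\delta\kappa\Delta^{1/p-1}$.
- Otherwise, $W$ is *jumping*, with $m_W(f)=\bar K$, if it meets $\mathcal C(f)$.
- Otherwise, $W$ is *flat*, with $m_W(f)=N$.

The candidate is *admissible* if

$$[Y-f]_W\le\sigma\Big(\sqrt{2\log m_W(f)}+\delta\sqrt L\Big)\quad\text{for every window }W. \tag{4}$$

The *screened mode* $\{\tilde\eta_1<\tilde\eta_2<\dots\}$ maximizes $\pi$ over the sets $\mathcal C(f)$ with $f$ admissible. It is empty if no candidate is admissible.

Local checks on residuals go back to Davies and Kovac (2001) and Frick et al. (2014). In (4) the threshold depends on what the candidate does inside the window. A signal has few windows of a rare type, so the noise in those windows can be held to a tighter bound.

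We also use an optional moving sum refinement, in the manner of Eichinger and Kirch (2018). For a small $\theta>0$ and $H=\lceil4\theta\Delta\rceil$, it replaces $\tilde\eta_k$ by a maximizer of $|V_t|$ over $|t-\tilde\eta_k|\le\theta\Delta$, where

$$V_t=\sum_{i=0}^{H-1}(Y_{t+i}-Y_{t-1-i}). \tag{5}$$

## 3 Theory

We first treat the posterior (3) as it stands, and then turn to the exact boundary.

### 3.1 Multiple change point detection with the unbinned posterior

Write $\kappa_k=|\nabla f_{\eta_k}|$ and $\Delta_k=\min(\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k)$.

**Assumption 1.** We have $T\ge4$, and $h=1/\tau_0$ is a positive integer. Moreover:

(a) $\tau_1\ge\max(T^2,\max_k\kappa_k/\sigma)$, and $(\tau_1^2-\tau_0^2)(1-q)^2/q^2=T^a$ for some $a\ge1000$.

(b) $\kappa_k^2\min(\Delta_k,h)\ge c_1\sigma^2\log T$ for all $k$, where $c_1=(150a)^2$.

(c) $|\sum_{t\in I}d_t|\le\sigma\sqrt{(\log T)/h}$ for every interval $I$ with at most $h$ points.

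Condition (a) holds for polynomially bounded jumps if $q=1/T$ and $\tau_1$ is a large power of $T$. We have not optimized the numerical constants.

**Theorem 1.** *Suppose that Assumption 1 holds. For $x\ge1$ and an absolute constant $c_0$, let $\mathcal G$ be the collection of sets $\{z_1<\dots<z_K\}$ with exactly $K$ points such that*

$$|z_k-\eta_k|\le\frac{c_0\sigma^2(x+\log K)}{\kappa_k^2},\qquad k=1,\dots,K.$$

*With probability at least $1-T^{-2}-4e^{-x}$, every local mode belongs to $\mathcal G$, and $\pi(\mathcal G)\ge1-T^{-2}-e^{-x}$.*

Without drift we can take $\tau_0=1/T$, so the prior needs neither $\kappa$ nor $\Delta$. Condition (b) then follows from the spacing condition of Cappello et al. (2021), with the two end segments counted. In their regime $K=O(1)$, the error improves from $\sigma^2\log T/\kappa^2$ to $O_P(\sigma^2/\kappa^2)$. For general $K$ it is the minimax rate of Verzelen et al. (2023). Using unbinned data also avoids a counting problem: a jump inside a bin produces two nonzero increments of the binned mean.

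Condition (c) shows the benefit of a continuous spike. With $h\asymp\sigma^2\log T/\kappa^2$, Hölder's inequality shows that it allows

$$\|d\|_p\le c\,\kappa\Big(\frac{\kappa^2}{\sigma^2\log T}\Big)^{1-1/p} \tag{6}$$

for a small constant $c$. It also holds, with probability at least $1-T^{-2}$, for a Gaussian random walk whose steps have standard deviation at most $\sigma\tau_0/3$. For finitely many fixed jumps and independent errors this gives error $O_P(1)$. The corresponding bound in Romano et al. (2022) is $(\log T)^2$.

### 3.2 The exact recovery boundary

**Assumption 2.** As $T\to\infty$, we have $\Delta\to\infty$, $N\to\infty$, $\bar K\ge2$, and

$$\frac{\kappa^2\Delta}{\sigma^2L}\to s\in(0,\infty),\qquad\frac{\log\bar K}{L}\to\beta\in[0,1],\qquad\frac R\kappa\,\Delta^{1-1/p}\to\rho\in[0,\infty).$$

As in Donoho (1994) and Lepski and Tsybakov (2000), the constants come from an optimal recovery problem. For $b_-,b_+\in(0,\infty]$, a *profile* with arms $b_-,b_+$ is a function $u$ that is locally absolutely continuous on $(-b_-,0)$ and on $(0,b_+)$, with $|u(0+)-u(0-)|\ge1$. Define

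$$e(b_-,b_+;\rho)=\inf\Big\{\int_{-b_-}^{b_+}u^2:\ u\text{ a profile},\ \|u'\|_p\le\rho\Big\}.$$

Three cases matter:

$$E_1(\rho)=e(\infty,\infty;\rho),\qquad E_2(\rho)=2\,e(\infty,\tfrac12;2^{-1/p}\rho),\qquad E_3(\rho)=e(1,1;\rho).$$

They measure how well a drift can hide an isolated jump, a pair of opposite jumps, and a jump between two other jumps. Note that $E_1(0)=\infty$, $E_2(0)=1$ and $E_3(0)=1/2$. Set

$$s^*(\beta,\rho)=\max\Big\{\frac2{E_1(\rho)},\ \frac2{E_2(\rho)},\ \frac{2\beta}{E_3(\rho)},\ 2(1+\sqrt\beta)^2,\ 16\beta\Big\}. \tag{7}$$

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(i) Let $s>s^*(\beta,\rho)$. Let $\{\hat\eta_1<\dots<\hat\eta_{\hat K}\}$ be the screened mode, refined by (5) if $\beta=0$. There are $\delta,M,\theta,C$, depending only on $(p,s,\beta,\rho)$, such that $\sup_{f\in\Theta}P_f(\hat K\ne K)\to0$ and, for every $x>0$,*

$$\liminf_{T\to\infty}\ \inf_{f\in\Theta}P_f\Big(\hat K=K,\ \max_k|\hat\eta_k-\eta_k|\le\frac{C\sigma^2(x+\log\bar K)}{\kappa^2}\Big)\ge1-e^{-x}.$$

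*(ii) Let $s<s^*(\beta,\rho)$. Then every estimator $\hat K$ satisfies*

$$\liminf_{T\to\infty}\ \sup_{f\in\Theta}P_f(\hat K\ne K)\ge\frac12.$$

For $p=2$ the constants are explicit:

$$E_1(\rho)=\frac1{16\rho^2},\quad E_2(\rho)=\sup_{h>0}\big\{h(1-e^{-1/h})-h^2\rho^2\big\},\quad E_3(\rho)=\sup_{h>0}\Big\{\frac h2\tanh\frac1h-h^2\rho^2\Big\}. \tag{8}$$

Each term of (7) is then the unique maximum somewhere. In order, this happens at $(\beta,\rho)=(0,1)$, $(0,\frac14)$, $(1,1)$, $(\frac14,0)$ and $(1,0)$.

The first term of (7) involves only an isolated jump, and the last two involve no drift. The fourth has the form of the exact recovery threshold for sparse normal means (Butucea et al., 2018). The second and third terms express the interaction of drift and spacing, and their effect can be large. Take $p=2$, bounded $\bar K$ and $\rho=1/4$. Spacing alone requires $s>2$, and so does an isolated jump under drift. The true boundary is $2/E_2(1/4)\approx3.38$.

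Finally, rescaling time gives $E_1(\rho)=E_1(1)\rho^{-p/(p-1)}$. Hence, when $\log N\asymp\log T$, Theorem 2(ii) shows that neither the spacing condition of Theorem 1 nor the drift bound (6) can be improved in order.

## 4 Discussion

The shrinking and diffusing posterior needs no binning and no bound on the number of change points to localize at the optimal rate. Its Gaussian spike also absorbs, up to a constant, as much drift as any method can. Theorem 2 gives the exact limit for all methods.

The two theorems have different costs. Theorem 1 adapts to the jump sizes and spacings, but its detection condition involves $\log T$ and a large constant. The estimator of Theorem 2 needs the parameters of $\Theta$, and we give no efficient algorithm for it. Its sharpness comes from the screening (4): the proof applies to every admissible candidate, whatever the hyperparameters of $\pi$.

We have not determined the exact threshold of the unscreened posterior. The cases $s=s^*$ and bounded $\Delta$ are also left open.

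## Appendix A Notation for proofs

By scaling we take $\sigma=1$. We use three standard inequalities.

- **(F1)** If $X_i$ is a centered Gaussian random walk with step variance $\varsigma^2$, then $P(\exists i:X_i\ge\lambda_0+\lambda_1i)\le e^{-2\lambda_0\lambda_1/\varsigma^2}$ for $\lambda_0,\lambda_1>0$.
- **(F2)** If $X\sim\mathcal N(0,I_n)$, then $P(\|X\|>\sqrt n+y)\le e^{-y^2/2}$ for $y>0$.
- **(F3)** For independent centered $X_i$ and $1\le r\le2$, $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ (von Bahr and Esseen, 1965).

In Appendices B and C, Assumption 1 is in force, and

$$\Lambda=\log T,\qquad\gamma=\tau_1^2-\tau_0^2,\qquad c_2=48a,\qquad\ell_k=c_2\Lambda/\kappa_k^2.$$

Thus $\ell_k\le\min(\Delta_k,h)/8$. Let $\mathcal E_0$ be the event that $|\sum_{t\in I}\epsilon_t|\le3\sqrt{\Lambda|I|}$ for all intervals $I$. A union bound gives $P(\mathcal E_0)\ge1-T^{-2}$.

To a set $S\subset\{2,\dots,T\}$ and a point $t\in\{2,\dots,T\}\setminus S$ we attach

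$$g=(\Sigma_S^{-1})_{tt},\qquad w_j=(\Sigma_S^{-1})_{tj}/g,\qquad U=\sum_jw_j\nabla Y_j.$$

We set $w_j=0$ outside $\{2,\dots,T\}$ and write $v_i^\pm=w_{t\pm(i-1)}-w_{t\pm i}$ for $i\ge1$. A point $j$ is *shielded* if $j\in S$ or some point of $S$ lies between $t$ and $j$.

## Appendix B Auxiliary lemmas for the proof of Theorem 1

**Lemma 3.** *Let $\ell$ be the distance from $t$ to $S\cup\{1,T+1\}$.*

*(a) Each sequence $v^\pm$ is nonnegative, nonincreasing and sums to one, and $v_1^++v_1^-\le1/g$. In particular $v_i^\pm\le\min(1/i,1/g)$.*

*(b) If $j$ is shielded, then $0\le w_j\le\tau_1^{-2}$.*

*(c) $\min(\ell,h)/3\le g\le2\ell$ and $g\le\sum_jw_j\le5h$.*

*Proof.* The matrix $\Sigma_S$ is positive definite with nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries, so $w\ge0$. Let $\nu_j=\tau_1^2$ for $j\in S$ and $\nu_j=h^{-2}$ otherwise. The vector $\Sigma_Sw$ equals $1/g$ at $t$ and zero elsewhere. This reads

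$$v_1^++v_1^-+h^{-2}=1/g,\qquad v_i^\pm-v_{i+1}^\pm=\nu_{t\pm i}\,w_{t\pm i}\quad(2\le t\pm i\le T). \tag{9}$$

The last decrements before $w$ vanishes are $w_T\ge0$ and $w_2\ge0$, and $w_t=1$. This proves (a). For $j\in S$, (9) gives $\tau_1^2w_j\le1$, and (b) follows because $w$ decreases away from $t$.

On the side where the distance $\ell$ is attained, $\ell v_1^\pm\ge1-\tau_1^{-2}\ge1/2$. Hence $g\le2\ell$.

Next, $1/g=\min\{u^\top\Sigma_Su:u_t=1\}$. Take $u_j=(1-|j-t|/n)_+$ with $n=\min(\ell,h)$. This gives $1/g\le2/n+n/h^2\le3/n$.

By (9), $1=\sum_ii(v_i^\pm-v_{i+1}^\pm)\ge h^{-2}\sum_iiw_{t\pm i}$. Splitting at $i=h$ gives $\sum_{i\ge1}w_{t\pm i}\le2h$, so $\sum_jw_j\le5h$. Finally, (a) gives $w_j\ge(1-|j-t|/g)_+$ for all integers $j$, and these lower bounds sum to at least $g$. ∎

**Lemma 4.** *(a) For some $\tilde g\in[g/2,g]$,*

$$2\log\frac{\pi(S\cup\{t\})}{\pi(S)}=\tilde gU^2-\log(g+1/\gamma)-a\Lambda. \tag{10}$$

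*This lies between $gU^2/2-(a+2)\Lambda$ and $gU^2-(a-1)\Lambda$.*

*(b) $|\sum_jw_jd_j|\le6\sqrt{\Lambda/h}$.*

*(c) Suppose that the sums of $\epsilon$ over $[t,t+i)$ and over $[t-i,t)$ are at most $\lambda_0+\lambda_1i$ in absolute value, for every $i$ for which they are defined. Then $|\sum_jw_j\nabla\epsilon_j|\le\lambda_0/g+2\lambda_1$.*

*(d) On $\mathcal E_0$, $|U-\sum_kw_{\eta_k}\nabla f_{\eta_k}|\le18\sqrt{\Lambda/g}$.*

*Proof.* (a) Adding $t$ to $S$ adds $\gamma$ to one diagonal entry of $\Sigma_S$. The rank one formulas for the determinant and the inverse give (10), with $\tilde g=\gamma g^2/(1+\gamma g)$. The bounds follow from $\gamma g\ge1$ and $1/3\le g+1/\gamma\le2T+1$.

(b) The sets $I_y=\{j:w_j>y\}$ are intervals, and $\sum_jw_jd_j=\int_0^1\sum_{j\in I_y}d_j\,dy$. By Assumption 1(c), the inner sum is at most $(1+|I_y|/h)\sqrt{\Lambda/h}$ in absolute value. Also $\int_0^1|I_y|\,dy=\sum_jw_j\le5h$.

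(c) We have $\sum_jw_j\nabla\epsilon_j=\sum_iv_i^+\epsilon_{t+i-1}-\sum_iv_i^-\epsilon_{t-i}$. Summation by parts bounds the two sums in absolute value by

$$\sum_i(v_i^\pm-v_{i+1}^\pm)(\lambda_0+\lambda_1i)=\lambda_0v_1^\pm+\lambda_1.$$

Now use Lemma 3(a).

(d) On $\mathcal E_0$, part (c) applies with $\lambda_0=1.5\sqrt{\Lambda g}$ and $\lambda_1=1.5\sqrt{\Lambda/g}$. Add (b), and use $g\le5h$ and $4.5+6\sqrt5<18$. ∎

**Lemma 5.** *Fix $k$. Suppose that for each $l\ne k$ the set $S$ contains a point $z_l$ with $|z_l-\eta_l|\le\ell_l$. Suppose also that no change point is closer to $t$ than $\eta_k$. Then*

$$\sum_{l\ne k}\kappa_lw_{\eta_l}+\kappa_kw_{\eta_k}1\{\eta_k\in S\}\le\min\Big(2\sqrt{\Lambda/g},\ \frac{\kappa_k}{1000}\Big).$$

*Proof.* Change points with $|l-k|\ge2$ are shielded. Let $l=k\pm1$ and $D=|\eta_l-\eta_k|$, so that $|t-\eta_l|\ge D/2$. Either $\eta_l$ is shielded, or $z_l$ lies at most $\ell_l$ steps beyond it. In both cases Lemma 3 gives

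$$w_{\eta_l}\le\tau_1^{-2}+\ell_l\min(2/D,1/g).$$

Both $\kappa_l\sqrt D$ and $\kappa_k\sqrt D$ are at least $\sqrt{c_1\Lambda}$. Hence $\kappa_l\ell_l\min(2/D,1/g)$ is bounded by each of

$$\frac{c_2\Lambda}{\kappa_l}\sqrt{\frac2{Dg}}\le\frac12\sqrt{\frac\Lambda g}\qquad\text{and}\qquad\frac{2c_2\Lambda}{\kappa_lD}\le\frac{2c_2}{c_1}\kappa_k.$$

The terms involving $\tau_1^{-2}$ total at most

$$\sum_l\kappa_l\tau_1^{-2}\le T/\tau_1\le1/T. \tag{11}$$

Since $1/T\le\sqrt{\Lambda/g}$ and $1/T\le\kappa_k/\sqrt{c_1}$, both bounds follow. ∎

## Appendix C Proof of Theorem 1

We work on $\mathcal E_0$. Call $Z$ *good* if it has exactly $K$ points, one within $\ell_k$ of each $\eta_k$. Steps 1 and 2 show that any other $Z$ can be changed in at most three indicators so that $2\log\pi$ rises by at least $10\Lambda$. Comparing each model with a better neighbor follows the strategy of Yang et al. (2016).

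**Step 1: a change point is missed.** Suppose that $Z$ has no point within $\ell_k$ of $\eta_k$. First add the change points adjacent to $\eta_k$, if they are absent. By Lemma 4(a), each addition lowers $2\log\pi$ by at most $(a+2)\Lambda$.

Now add $t=\eta_k$. All other change points are shielded, and $g\ge\ell_k/3$. By Lemma 4(d) and (11),

$$\sqrt g\,|U|\ge\kappa_k\sqrt g-19\sqrt\Lambda\ge(4\sqrt a-19)\sqrt\Lambda\ge3\sqrt{a\Lambda}.$$

The net rise is at least $4.5a\Lambda-3(a+2)\Lambda\ge10\Lambda$.

**Step 2: there are too many points.** Suppose that no change point is missed and $|Z|>K$. If $K=0$, removing any point raises $2\log\pi$ by at least $(a-1-18^2)\Lambda$.

Otherwise let $z_l$ be a point of $Z$ nearest to $\eta_l$. These $K$ points are distinct. Let $z'$ be a further point of $Z$, and let $\eta_k$ be a change point nearest to $z'$. If $z_k=\eta_k$, remove $z'$. If not, add $\eta_k$ and then remove $z'$ and $z_k$.

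At each removal, the remaining set contains $\eta_k$ and satisfies Lemma 5. So $\sqrt g\,|U|\le20\sqrt\Lambda$, and $2\log\pi$ rises by at least $(a-401)\Lambda$. In either case the net rise is at least $(a-804)\Lambda\ge10\Lambda$.

Thus every local mode is good. At most $T^3$ sets differ from a given set in three or fewer indicators, so

$$\pi(Z\text{ is not good})\le T^3\cdot T^{-5}=T^{-2}. \tag{12}$$

This completes the proof if $K=0$.

**Step 3: comparing locations.** Put $y=x+\log K$, $\zeta=1/200$ and $r_k=y/(2\zeta^2\kappa_k^2)$. Let $\mathcal E_k$ be the event that the sums of $\epsilon$ over $[\eta_k,\eta_k+i)$ and $[\eta_k-i,\eta_k)$ are at most $\zeta\kappa_k(r_k+i)$ in absolute value, for all $i$. By (F1), $P(\mathcal E_k^c)\le4e^{-y}$. So all the $\mathcal E_k$ hold with probability at least $1-4e^{-x}$, and we assume that they do.

Let $Z$ be good and $S=Z\setminus\{z_k\}$. Take $z$ with $\ell=|z-\eta_k|\in[r_k,\ell_k]$, and set

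$$Q(z)=\frac{\pi(S\cup\{z\})}{\pi(S\cup\{\eta_k\})}.$$

Apply (10) to the addition of $z$ to $S\cup\{\eta_k\}$, with subscript 1. Apply it also to the addition of $\eta_k$ to $S\cup\{z\}$, with subscript 2. Subtracting,

$$2\log Q(z)=\tilde g_1U_1^2-\tilde g_2U_2^2+\log\frac{g_2+1/\gamma}{g_1+1/\gamma}.$$

By Lemma 3(c), $g_1,g_2\in[\ell/3,2\ell]$.

A sum of $i$ errors anchored at $z$ is a signed combination of two sums anchored at $\eta_k$, of lengths $\ell$ and at most $\ell+i$. It is therefore at most $\zeta\kappa_k(4\ell+i)$ in absolute value. By Lemma 4(c), the noise in each of $U_1,U_2$ is at most $14\zeta\kappa_k$. The drift contributes at most $6\kappa_k/\sqrt{c_1}$, and Lemma 5 controls the remaining jumps. Hence

$$|U_1|\le0.1\kappa_k,\qquad0.9\kappa_k\le|U_2|\le1.1\kappa_k,$$

and so

$$\tfrac13e^{-1.25\kappa_k^2\ell}\le Q(z)\le3e^{-\kappa_k^2\ell/20}. \tag{13}$$

Since $\kappa_k^2r_k=20000y$, the right side is below one. Every local mode therefore has $|z_k-\eta_k|<r_k$.

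**Step 4: posterior mass.** Condition on $Z$ being good and on $S$. Then $z_k$ has weights $Q(z)$ on $\{|z-\eta_k|\le\ell_k\}$. We bound the probability that $|z_k-\eta_k|>100r_k$, and may assume $\ell_k>100r_k$.

By (13) and $20/\kappa_k^2\le r_k$, these locations have total weight at most $6(1+r_k)e^{-5\kappa_k^2r_k}$. On the other hand, $\eta_k$ and the points at distance in $[r_k,2r_k]$ number at least $1+2\lfloor r_k\rfloor\ge(1+r_k)/2$. Each has weight at least $\frac13e^{-2.5\kappa_k^2r_k}$.

The conditional probability is thus at most $36e^{-2.5\kappa_k^2r_k}\le e^{-y}$. Summing over $k$ and adding (12) proves the theorem with $c_0=2\cdot10^6$. ∎

## Appendix D Auxiliary lemmas for the proof of Theorem 2

**Lemma 6.** *The function $e$ is positive and lower semicontinuous on $(0,\infty]^2\times[0,\infty)$. It is nondecreasing in each arm, nonincreasing in $\rho$, and continuous in $\rho>0$. For $p=2$, (8) holds.*

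*Proof.* Monotonicity is immediate. Take a convergent sequence of arguments, and corresponding profiles with bounded $\int u^2$. On each arm,

$$|u(x)-u(x')|\le\|u'\|_p\,|x-x'|^{1-1/p}.$$

The profiles are therefore equicontinuous and locally bounded. A subsequence converges locally uniformly on each arm, including the one-sided limits at zero. The limit is a profile. It obeys the limiting bound on $\|u'\|_p$ by weak lower semicontinuity, and Fatou's lemma gives lower semicontinuity of $e$.

For constant arguments, the same reasoning shows that a finite infimum is attained, and so it is positive. Averaging profiles with upward jumps shows that $e$ is convex in $\rho$. It is finite for $\rho>0$, hence continuous there.

Let $p=2$. The minimum of $\int_0^b(u^2+h^2u'^2)$ given $u(0)=x$ is $x^2h\tanh(b/h)$. This is the weak string calculation of Blake and Zisserman (1987). Splitting the unit jump optimally between the arms and applying Lagrange duality gives, for $\rho>0$,

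$$e(b_-,b_+;\rho)=\sup_{h>0}\Big\{\frac h{\coth(b_-/h)+\coth(b_+/h)}-h^2\rho^2\Big\}.$$

Substitution gives (8). The case $\rho=0$ is checked directly. ∎

**Lemma 7.** *Under Assumption 2, for fixed $\delta$ and $M$, the true $f$ is admissible with probability tending to one, uniformly over $\Theta$.*

*Proof.* There are $O(N\sqrt L)$ windows. Each contains $O(\sqrt L)$ bins, and each time point lies in $O(\sqrt L)$ windows. So $O(\bar K\sqrt L)$ windows are jumping. Since $R^p=O(\kappa^p\Delta^{1-p})$, only $O(\sqrt L)$ windows are drifting. In all three cases, a type of multiplicity $m$ has $O(m\sqrt L)$ windows.

By (F2), for large $T$ each such window violates (4) with probability at most

$$\exp\Big\{-\tfrac12\big(\sqrt{2\log m}+\tfrac12\delta\sqrt L\big)^2\Big\}\le m^{-1}e^{-\delta^2L/8}.$$

A union bound finishes the proof. ∎

**Lemma 8.** *Given $\xi\in\{0,1\}^n$, let $X_i\sim\mathcal N(\xi_iD,1)$ be independent. Suppose that $L\to\infty$, $(\log n)/L\to\alpha>0$ and $D^2/L\to\mu$.*

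*(a) If $\mu<2\alpha$, the total variation distance between the laws of $X$ under $\xi=0$ and under a uniformly chosen coordinate vector $\xi$ tends to zero.*

*(b) Let the $\xi_i$ be independent Bernoulli$(\omega)$, with $\omega\le1/2$ and $\log(n\omega)/L\to\alpha'>0$. If $\mu<2(\sqrt\alpha+\sqrt{\alpha'})^2$, every estimator of $\sum_i\xi_i$ errs with probability at least $1/2-o(1)$.*

*Proof.* (a) The likelihood ratio is $\mathcal L=n^{-1}\sum_ie^{DX_i-D^2/2}$. Choose $r\in(1,2]$ with $r\mu<2\alpha$. By (F3), under $\xi=0$,

$$\mathbb E|\mathcal L-1|^r\le4n^{1-r}e^{r(r-1)D^2/2}\to0.$$

(b) Let $\phi$ be the standard normal density. The Bayes error for one $\xi_i$ is

$$\varepsilon_0=\int\min\{(1-\omega)\phi(x),\ \omega\phi(x-D)\}\,dx.$$

Restrict the integral to the unit interval starting at $D\sqrt\alpha/(\sqrt\alpha+\sqrt{\alpha'})$. With $c=1-\mu/\{2(\sqrt\alpha+\sqrt{\alpha'})^2\}>0$, this gives

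$$n\varepsilon_0\ge\exp\{(c\min(\alpha,\alpha')-o(1))L\}\to\infty.$$

Given $X$, the $\xi_i$ are independent, with means $\hat\xi_i$ say. The best guess of the parity of $\sum_i\xi_i$ succeeds with probability

$$\tfrac12+\tfrac12\,\mathbb E\prod_i|1-2\hat\xi_i|=\tfrac12+\tfrac12(1-2\varepsilon_0)^n\to\tfrac12.\qquad∎$$

## Appendix E Proof of Theorem 2

### Part (i)

Choose an integer $J$ with $J\,e(\frac12,\frac12;\rho+1)\ge2$. Put $M=(J+2)/\delta$, where $\delta$ will be chosen small. Steps 1–4 prove the following deterministic claim.

> For large $T$ and any two admissible $f,\tilde f\in\Theta$, there is an injection from $\mathcal C(f)$ to $\mathcal C(\tilde f)$ that moves each point by less than $\Delta$.

All $o(1)$ terms are uniform in $f$, $\tilde f$ and the window, for fixed $\delta$.

**Step 1: an upper bound on the local distance.** Let $u=f-\tilde f$ and fix a window $W$. Cut $W$ just before each point of $\mathcal C(f)\cup\mathcal C(\tilde f)$. This produces a bounded number of *pieces*. A piece is *long* if it has at least $\delta\Delta$ points, and *short* otherwise.

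Define a function $\bar u$ as follows. Represent $t$ by the cell $[t/\Delta,(t+1)/\Delta)$, and give $\bar u$ the value $u_t/\kappa$ at its midpoint. Interpolate linearly within each piece, and keep $\bar u$ constant on the two outer half-cells of the piece. Then:

- On each piece, $\int\bar u^2\le\sum u_t^2/(\kappa^2\Delta)$, by convexity.
- $\|\bar u'\|_p\le\rho_f+\rho_{\tilde f}+o(1)$. Here $\rho_f=\rho$ if $W$ is drifting for $f$, and $\rho_f=\delta$ otherwise.
- At a point of $\mathcal C(f)\setminus\mathcal C(\tilde f)$, the jump of $\bar u$ has size at least $1-R/\kappa=1-o(1)$.

Let $\mathcal I$ be the integral of $\bar u^2$ over the long pieces. Within a piece,

$$|u_t-u_{t'}|\le2R|t-t'|^{1-1/p}=O(\kappa)\,(|t-t'|/\Delta)^{1-1/p}. \tag{14}$$

Since $B/\Delta\to0$, $u$ differs from its bin mean by $o(\kappa)$ on each bin contained in a piece. The sum of $u_t^2$ over these bins is therefore at most $[u]_W^2+o(\kappa^2\Delta)$. By (4), this is $O(\kappa^2\Delta)$.

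These bins cover all but at most $2B$ points of a long piece. So $u=O(\kappa)$ somewhere on that piece, and by (14) everywhere on it. The uncovered points thus contribute $o(\kappa^2\Delta)$, and $\mathcal I\le[u]_W^2/(\kappa^2\Delta)+o(1)$.

Applying (4) to both signals and using the triangle inequality gives

$$s\,\mathcal I\le(x_f+x_{\tilde f}+2\delta)^2+o(1). \tag{15}$$

Here $x_f$ equals $0$, $\sqrt{2\beta}$ or $\sqrt2$ according as $W$ is drifting, jumping or flat for $f$.

**Step 2: the matching.** Match each point of $\mathcal C(f)\cap\mathcal C(\tilde f)$ with itself. Every other $\eta\in\mathcal C(f)$ *claims* the nearest point of $\mathcal C(\tilde f)$ on each side, provided that it is at distance less than $\Delta$. By the spacing condition, claimed points are not in $\mathcal C(f)$, and each has at most two claimants.

A point with one claimant is awarded to that claimant. If $z$ has two claimants $\eta<z<\eta'$, then $[\eta,z)$ and $[z,\eta')$ are pieces of total length in $[\Delta,2\Delta)$. At most one of them is short. If one is short, award $z$ to the claimant adjacent to it. If both are long, award $z$ to the claimant whose piece has the larger value of $\min|\bar u|$, breaking ties to the left.

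The claim follows if every $\eta\in\mathcal C(f)\setminus\mathcal C(\tilde f)$ is awarded a point. Suppose that some such $\eta$ is not. Let $W$ be the window centered on the bin of $\eta$. On each side of $\eta$ there are three possibilities.

- No claim was made. Then the adjacent piece has at least $\Delta$ points.
- The claim was lost to a short piece. Then the adjacent piece has at least $(1-\delta)\Delta$ points.
- The claim was lost and both pieces are long. Then insert a constant stretch into the adjacent piece, at a point where $|\bar u|$ is smallest, with the length of the rival piece.

In the third case the rescaled length becomes at least one. The insertion changes neither the $L^p$ norm of the derivative nor the limit at $\eta$. By the award rule, it adds no more to $\int\bar u^2$ than the rival piece contributes to $\mathcal I$.

After dividing by a factor $1-o(1)$, we obtain a profile with both arms at least $1-\delta$. By Lemma 6,

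$$\mathcal I\ge e(1-\delta,1-\delta;\rho_f+\rho_{\tilde f})-o(1). \tag{16}$$

**Step 3: a stronger bound when $W$ is flat for $\tilde f$.** In this case $W$ extends at least $M\Delta$ to each side of $\eta$, and all its cuts come from $\mathcal C(f)$. Starting from $\eta$, follow successive points of $\mathcal C(f)$ in each direction for as long as the gaps are below $\Delta/\delta$.

Suppose that we meet $J$ points in one direction. Their rescaled neighborhoods of radius $1/2$ are disjoint and lie in long pieces. The choice of $J$ then gives $\mathcal I\ge1$ for large $T$.

Otherwise we obtain a cluster of jumps with a jump-free stretch of rescaled length $1/\delta$ on each side, inside $W$. If the cluster is a single point, it gives a profile with both arms $1/\delta$.

If the cluster has several points, its first and last points give two profiles on disjoint intervals. Each has an outer arm $1/\delta$ and an inner arm $1/2$. Reflect one, choose signs so that both jump upward, and average them. By convexity, the average has at most half of their total $\int\bar u^2$ and at most half of their total $\int|\bar u'|^p$.

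In all cases,

$$\mathcal I\ge\min\Big\{1,\ e\big(\tfrac1\delta,\tfrac1\delta;\rho_f+\delta\big),\ 2e\big(\tfrac1\delta,\tfrac12;2^{-1/p}(\rho_f+\delta)\big)\Big\}-o(1). \tag{17}$$

**Step 4: comparing the bounds.** The window contains $\eta$, so it is not flat for $f$. By Lemma 6, the lower limit as $\delta\to0$ of the bound in (16) or (17) is at least the last entry of the relevant row below.

| Types of $W$ for $f$ and $\tilde f$ | $(x_f+x_{\tilde f})^2$ | Lower bound for $\mathcal I$ |
|---|---|---|
| both drifting | $0$ | $E_3(2\rho)$ |
| one drifting, one jumping | $2\beta$ | $E_3(\rho)$ |
| both jumping | $8\beta$ | $1/2$ |
| drifting, flat | $2$ | $\min\{E_1(\rho),E_2(\rho)\}$ |
| jumping, flat | $2(1+\sqrt\beta)^2$ | $1$ |

The fourth row uses $E_2(\rho)\le1$. Because $s>s^*$ and $E_3(2\rho)>0$, in every row $s$ times the last entry strictly exceeds the middle entry. For small $\delta$ and large $T$ this contradicts (15). The claim is proved.

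By Lemma 7, the true signal is admissible with probability tending to one. Applying the claim in both directions then gives $\hat K=K$. A bijection between finite subsets of the line that moves points by less than $\Delta$ can be taken increasing, so $|\tilde\eta_k-\eta_k|<\Delta$ for all $k$.

If $\beta>0$, then $\Delta\le(2s/\beta)\log\bar K/\kappa^2$ for large $T$, and part (i) follows.

**Step 5: refinement when $\beta=0$.** Choose $\theta$ with $(\rho+1)(13\theta)^{1-1/p}\le1/8$. Decrease $\delta$ so that also $\delta<\theta$ and $4\delta^2<s\,e(\theta,\theta;2\rho)$.

Let $f$ be the truth and $\tilde f$ the selected candidate. By Step 4, the window centered on the bin of $\eta_k$ is flat for neither. So (15) gives $s\mathcal I\le4\delta^2+o(1)$. If $\mathcal C(\tilde f)$ had no point within $\theta\Delta$ of $\eta_k$, we would have $\mathcal I\ge e(\theta,\theta;2\rho)-o(1)$, a contradiction. Hence $|\tilde\eta_k-\eta_k|\le\theta\Delta$ for all $k$.

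The search range in (5) therefore contains $\eta_k$, and every $t$ in it has $\ell=|t-\eta_k|\le2\theta\Delta\le H/2$. For all such $t$, the observations in $V_t$ lie in a fixed interval of at most $13\theta\Delta$ points. It contains no other change point, and the cumulative drift varies on it by at most $\kappa/8$. Taking the jump to be upward, we get

$$\mathbb EV_t\ge3\kappa H/8,\qquad\mathbb E(V_{\eta_k}-V_t)\ge3\kappa\ell/4.$$

Now $V_{t+1}-V_t=Y_{t+H}-2Y_t+Y_{t-H}$. So on each side of $\eta_k$, the noise in $V_t-V_{\eta_k}$ is a Gaussian random walk with step variance $6$. The noise in $V_{\eta_k}$ has variance $2H$.

By (F1) and the Gaussian tail bound, all these $V_t$ are positive except with probability $O(e^{-c\kappa^2H})$ for some $c>0$. This is $o(1/\bar K)$, because $\kappa^2H\asymp L$ and $\beta=0$.

Apply (F1) again with $\lambda_0=3\kappa r/8$ and $\lambda_1=3\kappa/8$. The probability that $V_t\ge V_{\eta_k}$ for some such $t$ with $\ell\ge r$ is at most $2e^{-\kappa^2r/22}$. Taking $r=44(x+\log\bar K)/\kappa^2$ and summing over $k$ completes part (i).

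### Part (ii)

We place $n$ disjoint sites at distance at least $\Delta$ from each other and from the ends of the series. At site $i$ we add $\xi_i$ times a fixed perturbation, of Euclidean norm $D$, to a known background. By sufficiency, the data reduce to the variables $X_i$ of Lemma 8. In every construction, $K$ determines $\sum_i\xi_i$.

Each perturbation is obtained by sampling $\kappa u$, where $u$ has bounded support. We sample each continuous part with mesh $(1+o(1))/\Delta$, using $\Delta$ points for a part of unit length. The one-sided limits at the jumps are included, so the jumps have size at least $\kappa$. Then $D^2/L\to s\int u^2$.

By Hölder's inequality, the drift of one perturbation has $\ell_p$ norm at most $(1+o(1))\kappa\Delta^{1/p-1}\|u'\|_p$. This is at most $R$ for large $T$, provided that $\|u'\|_p<\rho$ or $u'=0$.

Such functions come arbitrarily close to each finite infimum $e(b_-,b_+;\rho)$. For $\rho=0$, take the piecewise constant minimizer. For $\rho>0$, Lemma 6 gives a nearly optimal profile with $\|u'\|_p<\rho$. It tends to zero along any infinite arm. Replacing it by $\operatorname{sign}(u)(|u|-\varepsilon)_+/(1-2\varepsilon)$, with $\varepsilon$ small, gives bounded support.

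Since $s<s^*$, one of the following cases applies.

*Case 1: $sE_1(\rho)<2$ or $sE_2(\rho)<2$.* Use background zero and $n\asymp N$ sites. For $E_1$, let $u$ be a nearly optimal profile. For $E_2$, take a nearly optimal profile for $e(\infty,\frac12;2^{-1/p}\rho)$ and extend it by reflection about $1/2$. Perturb either no site or one uniformly chosen site. These signals lie in $\Theta$, and Lemma 8(a) applies with $\alpha=1$.

*Case 2: $sE_3(\rho)<2\beta$.* Let $u$ be nearly optimal for $e(1,1;\rho)$, and take $n=\lfloor\min(\bar K,N)/4\rfloor$. The background is zero except for a plateau at each site, of length $2\Delta$ and height $\kappa(1+\sup|u|)$. An unperturbed site has two change points and a perturbed site has three. Perturb either no site or one uniformly chosen site. These signals lie in $\Theta$, and Lemma 8(a) applies with $\alpha=\beta$.

*Case 3: $s<16\beta$.* Use the plateaus of Case 2, with $u=\pm1/2$ on the two arms. Perturb each site independently with probability $1/2$. There is no drift, and all the signals lie in $\Theta$. Lemma 8(b) applies with $\alpha=\alpha'=\beta$ and $\mu=s/2<8\beta$.

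*Case 4: $s<2(1+\sqrt\beta)^2$.* If $\beta=0$, Case 1 applies because $E_2(\rho)\le1$. Otherwise choose $\beta'\in(0,\beta)$ with $s<2(1+\sqrt{\beta'})^2$. Use background zero, $n=\lfloor N/4\rfloor$ sites, and $u$ the indicator of a unit interval. Perturb each site independently with probability $N^{\beta'-1}$. By Markov's inequality, the signal lies in $\Theta$ with probability tending to one. Lemma 8(b) applies with $\alpha=1$, $\alpha'=\beta'$ and $\mu=s$.

In every case, the worst error probability over $\Theta$ is at least $1/2-o(1)$. ∎
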